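# Teaching Pattern Languages over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many labeled examples a helpful teacher needs to convey a pattern language. Over an infinite alphabet, two examples suffice in the preference-based model. Whether any constant suffices over a finite alphabet with at least two letters has remained open. We answer this question in the negative for every such alphabet and find the exact order of growth. Non-erasing patterns of length $n$ require $\Theta(\log n)$ examples. Erasing patterns require $\Theta(n\log n)$ examples, the order of the number of bits needed to write the pattern down. Our lower bounds cover all collusion-free teachers and allow positive and negative examples of arbitrary length. The main tool is a *filter*: a pattern in which one variable becomes redundant as soon as its value triggers any test from a prescribed list. Finally, for erasing patterns with at most $m$ occurrences of each variable, we show that the transition from two examples to unboundedly many happens when $m$ is of the order of the alphabet size.

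## 1 Introduction

Thue (1906) constructed an infinite word over three letters in which no block appears twice in a row. In modern terms, he showed how to avoid the *pattern* $xx$. More than seventy years later, Angluin (1980) turned the question around: given words that share a pattern, can one recover it? Her patterns consist of terminal letters and variables, and they generate words through the consistent replacement of variables by nonempty strings. Shinohara (1982) soon allowed variables to be *erased* as well.

The two resulting classes became standard test cases for models of learning, and the small difference between them proved consequential. Non-erasing pattern languages are learnable in the limit from positive data. Erasing pattern languages over two, three, or four letters are not (Reidenbach, 2006, 2008). In this paper, we ask how much data the two classes require when a teacher selects the examples.

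**Teaching a Language.** In the model of Goldman and Kearns (1995), the examples must eliminate every language except the target. Already the pattern $0$ has no finite teaching set among erasing patterns, since $0x^k$ agrees with it on all short words when $k$ is large. The teaching complexity of patterns is therefore usually measured in cooperative models. In *preference-based teaching* (Gao et al., 2017b), which extends *recursive teaching* (Zilles et al., 2011), the learner returns its most preferred consistent language. In *non-clashing teaching* (Kirkpatrick et al., 2019), the only requirement is that no two languages are each consistent with the other's examples. Every teacher that is collusion-free in the sense of Goldman and Mathias (1996) meets this requirement. So do the characteristic sets of grammatical inference (Gold, 1978; de la Higuera, 1997).

**The Role of the Alphabet.** Over an infinite alphabet, a teacher can replace each variable by its own fresh letter and thereby display the pattern. Gao (2019) proved that two examples then suffice for all erasing patterns. The same work treats unary alphabets and singles out finite alphabets with at least two letters as the unresolved case, even when each variable occurs a bounded number of times.

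One might expect the finite case to behave like the infinite one. Examples may be arbitrarily long, so the teacher can try to replace fresh letters by long binary codewords. For patterns of known length without terminals, this plan succeeds. With terminals, the letters inside a codeword can be mistaken for the terminals of the pattern. We show that this ambiguity can reduce the value of every example, however long, to a single bit.

**Paper Contributions and Organization.** Section 2 defines the language classes and the teaching models. Fix a finite alphabet with $q\ge 2$ letters. The subsequent sections establish the following results.

- *Non-Erasing Patterns.* In Section 3, we prove that patterns of length at most $n$ require $\Theta(\log n)$ examples. In particular, Angluin's class has infinite recursive, preference-based, and non-clashing teaching dimension.
- *Erasing Patterns.* In Section 4, we prove our main result: erasing patterns of length at most $n$ require $\Theta(n\log n)$ examples. Hence, Shinohara's class has infinite dimension in all three models as well.
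- *Bounded Frequency.* In Section 5, we restrict each variable to at most $m$ occurrences. For patterns of length at most $n$, two examples suffice if $2m+2\le q$, and $\Omega(\log n)$ examples are necessary if $m\ge 12q+4$.

Section 6 lists the remaining questions, and the appendices contain all proofs.

**Related Work.** Gao et al. (2017a) studied the classical and recursive teaching dimensions of non-erasing pattern languages. Bayeh et al. (2017) studied erasing ones, with an emphasis on regular, one-variable, and non-cross patterns. The work closest to ours is that of Gao (2019). Besides the result on infinite alphabets, it shows that $m$-quasi-regular patterns, whose variables all occur exactly $m$ times, need at least two examples. It also shows that one example suffices for the terminal-free ones when $q\ge 4m^2+1$. To our knowledge, no lower bound beyond a small constant was known for either full class in the cooperative models when $2\le q<\infty$. Mousawi and Zilles (2025) recently studied non-clashing sets of positive examples for relational patterns.

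We use several known ideas. Our two general lower-bound principles are the counting and degree arguments of Kirkpatrick et al. (2019). The logarithmic upper bound for non-erasing patterns comes from the algorithm of Lange and Wiehagen (1991), as analyzed by Zeugmann (1998). The upper bound for erasing patterns combines halving (Bārzdiņš and Freivalds, 1972; Littlestone, 1988) with the simulation of queries by a teacher (Goldman and Mathias, 1996). Section 5 adapts the marker argument of Jiang et al. (1995) and Ohlebusch and Ukkonen (1997).

Our filter has two precursors. Reidenbach (2008) used sliding terminals to make variables redundant over three and four letters. Jiang et al. (1995) and Freydenberger and Reidenbach (2010) placed lists of tests inside a pattern to prove that inclusion is undecidable. The filter adds a chaining mechanism through which any one of many tests makes the same variable redundant, over any finite alphabet.

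## 2 Formal Framework

Throughout, $\Sigma$ is a finite alphabet with $q\ge2$ letters, among them $0$ and $1$. Constants in asymptotic notation may depend on $q$. We write $\varepsilon$ for the empty word, $[k]$ for $\{1,\dots,k\}$, and $\log$ for $\log_2$. A *factor* of a word is a contiguous subword, and a *run* is a maximal factor consisting of one repeated letter.

### 2.1 Pattern Languages

Let $X$ be a countably infinite set of variables disjoint from $\Sigma$. A **pattern** is a nonempty word over $\Sigma\cup X$, and the letters of $\Sigma$ are its **terminals**. A **substitution** is a morphism $\sigma:(\Sigma\cup X)^*\to\Sigma^*$ that fixes all terminals. A pattern $\pi$ generates the **erasing language**
$$L(\pi)=\{\sigma(\pi):\sigma\text{ is a substitution}\}.$$
Its **non-erasing language** $L^+(\pi)$ uses only substitutions that map every variable to a nonempty word.

The **skeleton** of $\pi$ is the word obtained by deleting all variables. It is the unique shortest word in $L(\pi)$ and a subsequence of all the others. The **frequency** of a variable is its number of occurrences. In displayed patterns, each symbol $*$ denotes a fresh variable of frequency one, called a **wildcard**.

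We write $\mathcal N_n$ and $\mathcal E_n$ for the classes of non-erasing and erasing languages of patterns of length at most $n$, and $\mathcal N$ and $\mathcal E$ for their unions over $n$. The class $\mathcal E_{n,m}$ consists of the erasing languages of patterns of length at most $n$ whose variables have frequency at most $m$.

### 2.2 Teaching Models

A **sample** is a finite set of pairs $(v,b)\in\Sigma^*\times\{0,1\}$. It is **consistent** with a language $L$ if each of its pairs satisfies $v\in L\iff b=1$.

**Definition 1 (Teachers).** A teacher for a class $\mathcal L$ assigns to each $L\in\mathcal L$ a sample $T(L)$ consistent with $L$.

- The teacher is *non-clashing* if there are no distinct $L,L'\in\mathcal L$ such that $T(L)$ is consistent with $L'$ and $T(L')$ is consistent with $L$.
- The teacher is *preference-based* if, for some strict partial order on $\mathcal L$, each $L$ is preferred to every other language in $\mathcal L$ consistent with $T(L)$.

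The dimensions $\mathrm{NCTD}(\mathcal L)$ and $\mathrm{PBTD}(\mathcal L)$ are the least values of $\sup_L|T(L)|$ over teachers of the respective kind.

Both dimensions are monotone in the class. A preference-based teacher is non-clashing, so $\mathrm{NCTD}\le\mathrm{PBTD}$. The recursive teaching dimension $\mathrm{RTD}$ is at least $\mathrm{PBTD}$, with equality on finite classes (Gao et al., 2017b). We therefore prove lower bounds for $\mathrm{NCTD}$ and upper bounds for $\mathrm{PBTD}$.

A sample $T(L)$ consistent with $L$ is a **characteristic set** for a learner if the learner returns $L$ on every sample that contains $T(L)$ and is consistent with $L$. Characteristic sets never clash, since the learner would have to return both $L$ and $L'$ on $T(L)\cup T(L')$.

**Definition 2 (Types and Cubes).** Two words have the same *type* for a class if they belong to exactly the same members of the class. A *cube of dimension $d$* is a family of distinct languages $(L_D)_{D\in\{0,1\}^d}$ such that, for every word $v$, the truth value of $v\in L_D$ depends on at most one coordinate of $D$.

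A cube demands more than a shattered set, because the condition concerns every word that a teacher could present. We prove the next two standard facts in Appendix A.

**Lemma 3 (Lower-Bound Principles).**

(a) *If a finite class $\mathcal L$ has at most $K$ types of words, then $\mathrm{NCTD}(\mathcal L)\ge\log|\mathcal L|/\log(2K+1)$.*

(b) *On a cube of dimension $d$, every non-clashing teacher uses at least $d/2$ examples on average.*

**Lemma 4 (Halving).** *Let $\mathcal L$ be a countable class with positive weights $\mu(L)$ that sum to at most $1$. Then $\mathcal L$ has a preference-based teacher with $|T(L)|\le\log(1/\mu(L))$ for all $L$.*

## 3 Teaching Non-Erasing Patterns

The shortest words of a non-erasing language arise by replacing each variable with one letter. About $\log_q k$ such words give each of $k$ variables its own signature. The question is whether longer words or negative examples can do better. They cannot, up to a constant factor.

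**Theorem 5 (Non-Erasing Patterns).** *Both $\mathrm{NCTD}(\mathcal N_n)$ and $\mathrm{PBTD}(\mathcal N_n)$ are $\Theta(\log n)$. A single preference-based teacher for $\mathcal N$ attains the upper bound. The lower bound holds already for terminal-free patterns of frequency at most two.*

The proof, given in Appendix B, exhibits $2^{\Omega(n\log n)}$ languages that all contain every word longer than a fixed multiple of $n$. A useful example then carries only $O(n)$ bits.

**Corollary 6.** *Over every finite alphabet with at least two letters, $\mathrm{NCTD}(\mathcal N)=\mathrm{PBTD}(\mathcal N)=\mathrm{RTD}(\mathcal N)=\infty$.*

## 4 Teaching Erasing Patterns

The patterns behind Theorem 5 all generate $\Sigma^*$ once erasure is allowed. Thus, the erasing case needs a different construction, and it also has a different answer.

**Theorem 7 (Erasing Patterns).** *Both $\mathrm{NCTD}(\mathcal E_n)$ and $\mathrm{PBTD}(\mathcal E_n)$ are $\Theta(n\log n)$. A single preference-based teacher for $\mathcal E$ attains the upper bound.*

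**Corollary 8.** *Over every finite alphabet with at least two letters, $\mathrm{NCTD}(\mathcal E)=\mathrm{PBTD}(\mathcal E)=\mathrm{RTD}(\mathcal E)=\infty$. Moreover, every learner, computable or not, needs characteristic sets of cardinality $\Omega(n\log n)$ on $\mathcal E_n$.*

**Sliding Terminals.** To prove the lower bound, we must prevent the teacher from writing useful codewords into the variables. Consider the pattern
$$y\,r\,0\,*\;\#\;*\,y\,r\,y,$$
where $\#$ is a terminal word. If the value of $y$ begins with $0$, the same word has a second parse. We erase $y$ and $r$, slide the terminal $0$ to the first position, and let the wildcards absorb the rest. Hence, the word belongs to the language of the pattern with $y$ deleted. If we replace $y$ by a terminal-free subpattern, such a word says nothing about that subpattern. We now extend this effect to a list of conditions.

**Definition 9 (Tests).** A *test* is a pattern that repeats no variable and ends with a terminal. A word *triggers* a test $\beta$ if one of its prefixes lies in $L(\beta)$. Given a list of tests, a word *survives* if it triggers none of them.

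For example, a word triggers $*11$ if it has the factor $11$. It triggers $(*0)^k$, which contains $k$ distinct wildcards, if it has at least $k$ zeros. For a pattern $\alpha$ with a distinguished variable $y$, let $\alpha[\gamma]$ denote the result of replacing every $y$ by $\gamma$.

**Lemma 10 (Filter).** *Let $\beta_1,\dots,\beta_t$ be tests, let $\ell\ge2$, and put $N=\ell+\max_i|\beta_i|$. There is a pattern $\alpha$ with a distinguished variable $y$ and the following properties.*

(a) *The pattern $\alpha$ has length $O(tN)$ and ends with $y$. The variable $y$ has frequency $3t+1$, and every other variable has frequency at most $3$.*

(b) *If $w\in\Sigma^*$ triggers a test, then $L(\alpha[w])\subseteq L(\alpha[\varepsilon])$.*

(c) *If $w\in 00\{0,1\}^*$ survives and $|w|\le\ell$, then some word $\widehat w$ satisfies $\widehat w\in L(\alpha[w'])\iff w'=w$ for all $w'\in\Sigma^*$.*

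Let $W$ be the set of surviving words, and note that $\varepsilon\in W$. Let $\gamma$ be a terminal-free pattern whose variables are disjoint from those of $\alpha$. Then $L(\alpha[\gamma])$ is the union of $L(\alpha[w])$ over $w\in L(\gamma)$. Since $\varepsilon\in L(\gamma)$, property (b) gives
$$L(\alpha[\gamma])=\bigcup_{w\in W\cap L(\gamma)}L(\alpha[w]).\tag{1}$$
For the words $w$ covered by property (c), we also have
$$\widehat w\in L(\alpha[\gamma])\iff w\in L(\gamma).\tag{2}$$
In effect, the filter lets us decide which examples of $\gamma$ the teacher may use.

**One Bit per Example.** With many variables available, one symbol of a pattern stores about $\log n$ bits. We design $\gamma$ and the tests so that each surviving word reads at most one of these bits.

**Theorem 11 (Cube Embedding).** *For every $d\ge2$, there is a cube of dimension $d$ consisting of erasing languages of patterns of length $O(d/\log d)$.*

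Appendix C proves Lemma 10 and Theorem 11 and then derives Theorem 7. The length bound in Theorem 11 is optimal, since $|\mathcal E_n|=2^{O(n\log n)}$.

## 5 Teaching Patterns of Bounded Frequency

The cube of Theorem 11 uses variables of growing frequency. For bounded frequency, the outcome depends on the size of the alphabet.

**Theorem 12 (Frequency Threshold).** *Let $m\ge1$.*

(a) *If $2m+2\le q$, then $\mathrm{PBTD}(\mathcal E_{n,m})\le2$ for every $n$.*

(b) *If $m\ge12q+4$, then $\mathrm{NCTD}(\mathcal E_{n,m})=\Omega(\log n)$.*

**Corollary 13.** *For $m\ge12q+4$, the class of all erasing pattern languages of frequency at most $m$ has infinite non-clashing, preference-based, and recursive teaching dimension.*

For comparison, the preference-based dimension of this class is finite over both unary and infinite alphabets (Gao, 2019, Theorem 16).

**Pinning the Terminals.** Part (b) follows from the filter and a counting argument. Part (a) rests on the fact that terminals cannot slide if each variable avoids the terminals next to it. We say that a letter **borders** a variable if it is the nearest terminal to the left or to the right of some occurrence of that variable. At most $2m$ letters border a variable of frequency $m$.

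**Lemma 14 (Markers).** *Let $n\ge2$, and let $\pi$ be a pattern of length at most $n$. Suppose that, for each variable of $\pi$, at least two letters do not border it. Then some $w\in L(\pi)$ has the following property. If a pattern $\rho$ of length at most $n$ has the same skeleton as $\pi$ and $w\in L(\rho)$, then $\pi$ arises from $\rho$ by replacing each variable with a possibly empty word of variables.*

In Theorem 12(a), the teacher knows the length bound $n$. We can remove this knowledge for the class $\mathcal Q_m$ of erasing languages of $m$-quasi-regular patterns, whose dimension Gao (2019) leaves open in general.

**Theorem 15 (Quasi-Regular Patterns).** *If $q\ge2m+2$, then $\mathrm{PBTD}(\mathcal Q_m)=2$. For the terminal-free subclass, one example suffices for every $q\ge2$.*

The proofs for this section appear in Appendix D.

## 6 Conclusion

Over every finite alphabet with at least two letters, teaching a pattern of length $n$ takes $\Theta(\log n)$ examples without erasure and $\Theta(n\log n)$ examples with erasure. These orders are the same in the recursive, preference-based, and non-clashing models, and longer examples do not reduce them.

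Some questions about bounded frequency remain. Our bounds locate the threshold only up to a constant factor, and they leave the growth rate above it between $\log n$ and $n\log n$. We also do not know whether the teacher in Theorem 12(a) can dispense with the length bound, or the value of $\mathrm{PBTD}(\mathcal Q_m)$ in general when $q<2m+2$.

## References

D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21, 1980.

J. Bārzdiņš and R. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13, 1972.

F. Bayeh, Z. Gao, and S. Zilles. Erasing pattern languages distinguishable by a finite number of strings. In *Algorithmic Learning Theory*, 2017.

C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27, 1997.

D. D. Freydenberger and D. Reidenbach. Bad news on decision problems for patterns. *Information and Computation*, 208, 2010.

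Z. Gao. The teaching complexity of erasing pattern languages with bounded variable frequency. arXiv:1905.07737, 2019.

Z. Gao, Z. Mazadi, R. Meloche, H. U. Simon, and S. Zilles. Distinguishing pattern languages with membership examples. *Information and Computation*, 256, 2017a.

Z. Gao, C. Ries, H. U. Simon, and S. Zilles. Preference-based teaching. *Journal of Machine Learning Research*, 18, 2017b.

E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37, 1978.

S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50, 1995.

S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52, 1996.

T. Jiang, A. Salomaa, K. Salomaa, and S. Yu. Decision problems for patterns. *Journal of Computer and System Sciences*, 50, 1995.

D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *Algorithmic Learning Theory*, 2019.

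S. Lange and R. Wiehagen. Polynomial-time inference of arbitrary pattern languages. *New Generation Computing*, 8, 1991.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

S. M. Mousawi and S. Zilles. Positive characteristic sets for relational pattern languages. arXiv:2511.12039, 2025.

E. Ohlebusch and E. Ukkonen. On the equivalence problem for E-pattern languages. *Theoretical Computer Science*, 186, 1997.

D. Reidenbach. A non-learnable class of E-pattern languages. *Theoretical Computer Science*, 350, 2006.

D. Reidenbach. Discontinuities in pattern inference. *Theoretical Computer Science*, 397, 2008.

T. Shinohara. Polynomial time inference of extended regular pattern languages. In *RIMS Symposia on Software Science and Engineering*, 1982.

A. Thue. Über unendliche Zeichenreihen. *Norske Videnskabers Selskabs Skrifter*, 7, 1906.

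T. Zeugmann. Lange and Wiehagen's pattern language learning algorithm: An average-case analysis with respect to its total learning time. *Annals of Mathematics and Artificial Intelligence*, 23, 1998.

S. Zilles, S. Lange, R. Holte, and M. Zinkevich. Models of cooperative teaching and learning. *Journal of Machine Learning Research*, 12, 2011.

## Organization of the Appendix

Appendix A proves the general teaching lemmas of Section 2. Appendices B, C, and D treat non-erasing patterns (Section 3), erasing patterns (Section 4), and bounded frequency (Section 5), respectively.

## A Supplement to the Formal Framework

### A.1 Lower-Bound Principles

**Proof of Lemma 3.** (a) Let $T$ be a non-clashing teacher with at most $s$ examples per language. Replace each word in each sample by its type. If two languages yielded the same set of labeled types, each would be consistent with the other's sample. Hence, these sets are distinct. There are at most $(2K+1)^s$ sets of at most $s$ labeled types, so $|\mathcal L|\le(2K+1)^s$.

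(b) Let $D$ and $D'$ differ in exactly one coordinate. Some example in $T(L_D)$ or $T(L_{D'})$ distinguishes the two languages, and its membership depends on that coordinate. By the cube property, an example in $T(L_D)$ serves at most one neighbor $D'$ of $D$. There are $d2^{d-1}$ neighboring pairs, so $\sum_D|T(L_D)|\ge d2^{d-1}$. ∎

### A.2 Halving

**Proof of Lemma 4.** Order words by length and then lexicographically. For a sample $S$, let $\mu(S)$ be the total weight of the languages consistent with $S$. Define the majority language
$$H_S=\{v:\mu(S\cup\{(v,1)\})>\mu(S)/2\}.$$
Given $L$, start with $S_0=\emptyset$. While $H_{S_j}\ne L$, let $v_{j+1}$ be the first word on which these languages differ. Obtain $S_{j+1}$ by adding $v_{j+1}$ with its label under $L$. We have
$$\mu(L)\le\mu(S_{j+1})\le\mu(S_j)/2,$$
so the process stops after $s\le\log(1/\mu(L))$ steps. Set $T(L)=S_s$.

Associate with $L$ the sequence $(v_1,\dots,v_s,\infty)$, where $\infty$ exceeds every word. We prefer languages with lexicographically larger sequences.

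Let $L'\ne L$ be consistent with $T(L)$. Suppose that the two sequences share their first $j\le s$ entries, so that both processes reach $S_j$. If $j<s$, then $H_{S_j}$ also differs from $L'$ on $v_{j+1}$, and the next entry for $L'$ is at most $v_{j+1}$. If $j=s$, then $H_{S_j}=L\neq L'$, and the next entry for $L'$ is smaller than $\infty$. Thus, $L$ is preferred to $L'$. ∎

## B Proofs for Non-Erasing Patterns

**Proof of Theorem 5.** *Upper bound.* Prefer languages whose shortest words are longer. Among languages with the same shortest length, prefer proper subsets to their supersets.

Let $\pi$ have $k$ variables, and put $s=\lceil\log_q(k+q)\rceil$. The set $\Sigma^s$ contains $q^s-q\ge k$ non-constant vectors. Assign a distinct such vector to each variable, and assign $(c,\dots,c)$ to each terminal $c$. The $s$ coordinates give $s$ words of length $|\pi|$ in $L^+(\pi)$, which we present as positive examples.

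Suppose that $L^+(\rho)$ contains these words. Then $|\rho|\le|\pi|$, and strict inequality makes $L^+(\rho)$ less preferred. If $|\rho|=|\pi|$, then $\rho$ generates each example by replacing variables with single letters. A terminal position of $\rho$ carries a constant vector, so $\pi$ has the same terminal there. Two positions with the same variable in $\rho$ carry the same vector, so they hold the same symbol in $\pi$. Hence, $\pi$ arises from $\rho$ by replacing each variable with one symbol, and $L^+(\pi)\subseteq L^+(\rho)$. The teacher is therefore preference-based.

*Lower bound.* Let $k=\lfloor(n-1)/4\rfloor$. For each permutation $f$ of $[k]$, define the pattern
$$\pi_f=*\,x_1*x_2*\cdots*x_k*x_{f(1)}*x_{f(2)}*\cdots*x_{f(k)}\,*$$
of length $4k+1$.

These patterns generate $k!$ distinct languages. Indeed, map $x_i$ to $1$ and every other variable of $\pi_f$ to $0$. The resulting word has length $4k+1$, so it belongs to $L^+(\pi_g)$ only if $g^{-1}(i)=f^{-1}(i)$.

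Now take any word of length at least $4kq+1$. Among the $2kq$ positions $2,4,\dots,4kq$, some letter appears at least $2k$ times. Map every $x_i$ to that letter and place the occurrences of the $x_i$ on $2k$ such positions. All gaps, including the two outer ones, are nonempty, so the wildcards can fill them. Thus, the word belongs to every $L^+(\pi_f)$.

Consequently, the family has at most $q^{4kq+1}+1=2^{O(k)}$ types of words. Lemma 3(a) gives $\mathrm{NCTD}(\mathcal N_n)\ge\log(k!)/O(k)=\Omega(\log n)$. ∎

## C Proofs for Erasing Patterns

### C.1 The Filter

**Proof of Lemma 10.** Rename variables so that different tests share none. Let $x_{i,1},\dots,x_{i,e_i}$ be the variables of $\beta_i$ from left to right. They will occur twice in $\alpha$, so we no longer regard them as wildcards. Introduce new variables $y$, $s_0,\dots,s_t$, and $r_1,\dots,r_t$. For $i\in[t]$, define
$$
\begin{aligned}
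A_i&=*\;s_{i-1}\;y\;r_i\;\beta_i\;*, &\qquad B_i&=*\;y\;r_i\;s_i,\\
C_i&=*\;s_i, & E_i&=*\;x_{i,1}*x_{i,2}*\cdots*x_{i,e_i}*\;y.
\end{aligned}
$$
If $e_i=0$, then $E_i=*\,y$. The pattern $\alpha$ consists of the *zones*
$$s_0,\quad A_1,B_1,C_1,E_1,\quad\dots,\quad A_t,B_t,C_t,E_t,\quad *\,s_t\,y$$
in this order, with the separator $\#=0^{3N}1$ between consecutive zones. Property (a) follows by inspection.

*Property (b).* Let $\sigma$ be a substitution with $\sigma(y)=w$. Suppose that $\theta(\beta_j)$ is a prefix of $w$ for some $j\in[t]$ and some substitution $\theta$. Define $\tau$ on the non-wildcard variables as follows:

- $\tau(y)=\varepsilon$;
- $\tau(s_i)=\sigma(s_i)$ for $0\le i<j$, and $\tau(r_i)=w\,\sigma(r_i)$ for $1\le i<j$;
- $\tau(s_i)=\tau(r_i)=\varepsilon$ for $i\ge j$;
- $\tau$ agrees with $\theta$ on the variables of $\beta_j$ and with $\sigma$ on the variables of the other tests.

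We choose the wildcards zone by zone so that $\tau$ and $\sigma$ give each zone the same value. The first zone is unchanged.

For $i<j$, we have $\tau(yr_i)=\sigma(yr_i)$. Hence, $A_i$, $B_i$, and $C_i$ keep their values with their old wildcards. In $E_i$, the last wildcard absorbs $w$.

For $i=j$, the zone $A_j$ becomes $*\,\sigma(s_{j-1})\,\theta(\beta_j)\,*$. This matches $\sigma(A_j)$, which has the factor $\sigma(s_{j-1})\,w$. The zones $B_j$ and $C_j$ become single wildcards. The zone $E_j$ becomes $*\,\theta(x_{j,1})*\cdots*\theta(x_{j,e_j})\,*$. This matches $\sigma(E_j)$, whose suffix $w$ contains these words disjointly and in order.

For $i>j$, the zone $A_i$ becomes $*\,\sigma(\beta_i)\,*$, which matches $\sigma(A_i)$. The zones $B_i$ and $C_i$ become single wildcards, and the last wildcard of $E_i$ absorbs $w$.

Finally, the last zone becomes a single wildcard. Therefore, $\sigma(\alpha)=\tau(\alpha)\in L(\alpha[\varepsilon])$.

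*Property (c).* Let $P_i$ be the skeleton of $\beta_i$, and choose $d_i\in\{0,1\}$ different from the last symbol of $\beta_i$. Put
$$S=1^{3N},\qquad R_i=d_i^N\,1^N\,0.$$
Let $\widehat w$ be the image of $\alpha$ under $y\mapsto w$, $s_i\mapsto S$, and $r_i\mapsto R_i$, with all other variables erased. The first zone has value $S$, the last has value $Sw$, and
$$A_i\mapsto S\,w\,R_i\,P_i,\qquad B_i\mapsto w\,R_i\,S,\qquad C_i\mapsto S,\qquad E_i\mapsto w.$$
Clearly, $\widehat w\in L(\alpha[w])$. It remains to show that every $\tau$ with $\tau(\alpha)=\widehat w$ satisfies $\tau(y)=w$.

First, we locate the separators. No zone value contains $0^{3N}$, because $|w|<N$ and $|P_i|<N$. Moreover, two distinct occurrences of $0^{3N}1$ cannot overlap. Hence, the displayed separators are the only occurrences of $\#$ in $\widehat w$. It follows that $\tau$ maps each zone to the value listed above. In particular, $\tau(s_0)=S$.

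Next, assume that $\tau(s_{i-1})=S$. We prove that $\tau(s_i)=S$. The word $w$ begins with $0$, and every run of ones in $wR_iP_i$ is shorter than $3N$. Thus, $S$ occurs in $SwR_iP_i$ only as a prefix. Put $U=\tau(yr_i)$. The zone $A_i$ now shows that
$$U\,\tau(\beta_i)\ \text{ is a prefix of }\ w\,R_i\,P_i.$$
By the zone $E_i$, the values of the variables of $\beta_i$ have total length at most $|w|\le\ell$. Hence, $|P_i|\le|\tau(\beta_i)|\le N$. The first inequality implies that $U$ is a prefix of $wR_i$.

Suppose that $U=\varepsilon$. Then $\tau(\beta_i)$ is a prefix of $w\,d_i^N$ whose last letter differs from $d_i$. It must be a prefix of $w$, which contradicts the survival of $w$. So $U$ is nonempty.

By the zones $C_i$ and $B_i$, we have $\tau(s_i)=1^h$ for some $h$, and
$$U\,1^h\ \text{ is a suffix of }\ w\,d_i^N\,1^N\,0\,1^{3N}.\tag{3}$$
Suppose that $U$ ends with $1$. Then $U$ is a prefix of $w\,d_i^N1^N$. It begins with $00$ because $w$ does. The final block $1^N01^{3N}$ in (3) contains no $00$. Hence, the suffix $U1^h$ starts before that block and contains the factor $1^N0$. However, since $|w|<N$, a prefix of $w\,d_i^N1^N$ followed by ones has no factor $1^N0$. This is a contradiction.

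Therefore, $U$ ends with $0$, and (3) forces $h=3N$. This completes the induction and gives $\tau(s_t)=S$. Since $S$ occurs in $Sw$ only as a prefix, the last zone yields $\tau(y)=w$. ∎

### C.2 The Cube

**Proof of Theorem 11.** Let $k\ge1$ be least with $k^22^k\ge d$, and put $p=k2^k$. Then $pk=O(d)$ and $k=\Omega(\log d)$, so $p=O(d/\log d)$. We construct a cube of dimension $pk$ from patterns of length $O(p)$. Fixing the surplus coordinates then gives dimension $d$.

We write a vertex of the cube as $D=(D_1,\dots,D_p)$ with $D_i\subseteq[k]$. Its coordinate $(i,b)$ records whether $b\in D_i$.

*The inner pattern.* We use a variable $z$, variables $a_b,\bar a_b$ for $b\in[k]$, variables $x_J$ for $J\subseteq[k]$, and variables $g_i$ for $i\in[p]$. Let $f_1,\dots,f_F$ be the following words of variables, called *fields*, in this order:

1. the *pair fields* $a_b\bar a_b$, for $b\in[k]$;
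2. the *selector fields* $\bar a_b$, for $b\in[k]$;
3. the *sum field* $a_1a_2\cdots a_k$;
4. the *set fields* $x_J\prod_{b\in J}a_b$, for $J\subseteq[k]$;
5. the *data fields* $x_{D_i}\,g_i$, for $i\in[p]$.

Only the data fields depend on $D$. Define
$$\gamma_D=z\,z\,(f_1\,z\,f_2\,z\cdots f_F\,z)^2.$$
This pattern is terminal-free and has length $O(p)$. The variable $z$ occurs $Z=2F+2$ times.

*The tests.* We use the $q+3$ tests
$$*c\ \ (c\in\Sigma\setminus\{0,1\}),\qquad(*0)^{Z+1},\qquad(*1)^{Z},\qquad *11,\qquad *000,\qquad(*00)^6.$$
Thus, the set $W$ of survivors consists of the binary words with at most $Z$ zeros, fewer than $Z$ ones, no factor $11$ or $000$, and at most five occurrences of $00$. Here we use that occurrences of $00$ are disjoint in the absence of $000$.

For $i\in[p]$ and $b\in[k]$, let
$$w_{i,b}=00\,(1^{e_1}\,0\,1^{e_2}\,0\cdots1^{e_F}\,0)^2,$$
where $e_j=0$ if $f_j$ is selector field $b$ or data field $i$, and $e_j=1$ otherwise. The two exceptional fields are not adjacent, and neither is the first field. Hence, $w_{i,b}$ contains no $000$ and exactly five occurrences of $00$. It has $Z$ zeros, $2F-4<Z$ ones, and no factor $11$, so it survives. The words $w_{i,b}$ are distinct and all have length $4F-2$.

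**Claim.** *The word $w_{i,b}$ lies in $L(\gamma_D)$ if and only if $b\in D_i$. For every other $w\in W$, membership in $L(\gamma_D)$ does not depend on $D$.*

Suppose first that $b\in D_i$. Map $z$ to $0$, and map the following variables to $1$:

- the variable $a_b$, and all $\bar a_{b'}$ with $b'\ne b$;
- all $x_J$ with $b\notin J$;
- all $g_{i'}$ with $i'\ne i$ and $b\in D_{i'}$.

Erase the remaining variables. Selector field $b$ and data field $i$ become empty, and every other field takes the value $1$. Thus, $w_{i,b}\in L(\gamma_D)$.

Now let $\sigma(\gamma_D)=w\in W$. We show that either $w=w_{i,b}$ with $b\in D_i$, or $w$ is none of the $w_{i,b}$ and lies in $L(\gamma_{D'})$ for all $D'$.

If $\sigma(z)=\varepsilon$, then $w$ is a square. Every $\gamma_{D'}$ generates all squares through the variable $g_1$. No $w_{i,b}$ is a square, since its half would begin with $00$ and end with $0$, creating the factor $000$.

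Assume therefore that $\sigma(z)\ne\varepsilon$. Since $w$ has fewer than $Z$ ones, $\sigma(z)$ contains no $1$. Since $w$ has at most $Z$ zeros, $\sigma(z)=0$ and no other variable contributes a zero. Thus, $w$ determines the value of every field. As $w$ avoids $11$, every field and every variable other than $z$ has value $\varepsilon$ or $1$. If $e$ of the $F$ fields are empty, then $w$ has $1+2e$ occurrences of $00$. Hence, at most two fields are empty.

If no data field is empty, then $w$ is none of the $w_{i,b}$. For any $D'$, we can keep the other variables and reset each $g_i$ so that $x_{D'_i}g_i$ has value $1$. Hence, $w\in L(\gamma_{D'})$.

Finally, suppose that data field $i$ is empty, so that $\sigma(x_{D_i})=\varepsilon$. If no selector field were empty, then all $\bar a_b$ would have value $1$, and the pair fields would force all $a_b$ to be empty. The sum field and the set field of $D_i$ would then be empty too, giving three empty fields. Consequently, some selector field $b$ is empty, all remaining fields have value $1$, and $w=w_{i,b}$. For $b'\ne b$, the selector and pair fields force $\sigma(a_{b'})=\varepsilon$. The set field of $D_i$ is nonempty, so it must contain $a_b$. That is, $b\in D_i$. This proves the claim.

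*Applying the filter.* Let $\alpha$ be the filter for our tests with $\ell=4F$, with variables disjoint from those above. Put $L_D=L(\alpha[\gamma_D])$. The number of tests is constant and $N=O(p)$. By Lemma 10(a), the pattern $\alpha[\gamma_D]$ has length $O(p)$.

By (2) and the claim, $\widehat w_{i,b}\in L_D$ if and only if $b\in D_i$. Hence, the languages $L_D$ are distinct.

Let $v$ be any word. By (1), $v\in L_D$ if and only if $L(\gamma_D)$ meets the set
$$W_v=\{w\in W:v\in L(\alpha[w])\},$$
which does not depend on $D$. Since $\alpha$ ends with $y$, every member of $W_v$ is a suffix of $v$. The words $w_{i,b}$ have equal length, so $W_v$ contains at most one of them. By the claim, the truth value of $v\in L_D$ depends on at most one coordinate of $D$. ∎

### C.3 The Teaching Bounds

**Proof of Theorem 7.** By Theorem 11, the class $\mathcal E_n$ contains a cube of dimension $\Omega(n\log n)$. Lemma 3(b) gives the lower bound.

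For the upper bound, there are at most $(q+j)^j$ patterns of length $j$ up to renaming of variables. Give weight $(2(q+j))^{-j}$ to each language in $\mathcal E$ whose shortest pattern has length $j$. The weights sum to at most $\sum_{j\ge1}2^{-j}=1$. Lemma 4 yields one preference-based teacher for $\mathcal E$ that uses at most $n\log(2(q+n))$ examples on $\mathcal E_n$, for every $n$. ∎

## D Proofs for Bounded Frequency

### D.1 Markers

**Proof of Lemma 14.** Let $x_1,\dots,x_k$ be the variables of $\pi$. Choose distinct letters $c_i,d_i$ that do not border $x_i$. For $j\in[n]$, define the *marker*
$$M_{i,j}=c_i\,d_i^{\,ni+j}\,c_i.$$
Let $w$ be the image of $\pi$ under $x_i\mapsto M_{i,1}\cdots M_{i,n}$.

Write $w=v_0u_1v_1\cdots u_hv_h$, where $u_1\cdots u_h$ is the skeleton and the words $v_j$ come from the variables. The letter $u_j$ occurs in neither $v_{j-1}$ nor $v_j$. By induction from the left, every embedding of the skeleton as a subsequence of $w$ places $u_j$ at or after its displayed position. By induction from the right, it places $u_j$ at or before that position. Hence, the embedding is unique.

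The exponents $ni+j$ are distinct and exceed $n$. Every other run in $w$ consists either of at most two outer letters of markers or of at most $n$ skeleton letters. Therefore, each marker occurs in $w$ only at its displayed positions, and all these occurrences are disjoint.

Suppose that $\tau(\rho)=w$. The boundaries between consecutive symbols of $\rho$ induce at most $n-1$ cuts in $w$. Each cut splits at most one marker occurrence. So, for each $i$, we can choose a marker $M_{i,j(i)}$ none of whose occurrences is split. Each of its occurrences lies within the value of one variable occurrence of $\rho$.

For a variable $x$ of $\rho$, read the chosen markers in $\tau(x)$ from left to right, and write $x_i$ for each occurrence of $M_{i,j(i)}$. Call the resulting word $\varphi(x)$, and let $\varphi$ fix the terminals. Both $\varphi(\rho)$ and $\pi$ list, from left to right, the chosen marker occurrences in $w$ and the letters of the unique skeleton embedding. Thus, $\varphi(\rho)=\pi$. ∎

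### D.2 The Frequency Threshold

**Proof of Theorem 12.** (a) By monotonicity, we may assume that $n\ge2$. Prefer languages with longer skeletons. Among languages with skeletons of equal length, prefer proper subsets to their supersets.

Let $\pi$ have length at most $n$ and frequency at most $m$. Since $q\ge2m+2$, Lemma 14 applies. Present the skeleton $u$ and the word $w$ from that lemma as positive examples.

Suppose that a pattern $\rho$ of length at most $n$ generates both words. Its skeleton is a subsequence of $u$. If the subsequence is proper, then $L(\rho)$ is less preferred. Otherwise, Lemma 14 gives $L(\pi)\subseteq L(\rho)$. So $L(\rho)$ either equals $L(\pi)$ or is less preferred.

(b) Let $k=2^h$ and $\ell=4k+2$. Let $\Gamma$ be the set of the $(k!)^4$ patterns
$$\gamma=z\,z\,\kappa_1\,\kappa_2\,\kappa_3\,\kappa_4,$$
where each $\kappa_i$ lists the variables $x_0,\dots,x_{k-1}$ in some order. Let $\alpha$ be the filter with parameter $\ell$ for the $q$ tests
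$$*c\ \ (c\in\Sigma\setminus\{0,1\}),\qquad(*0)^{\ell+1},\qquad(*1)^{\ell+1}.$$
Each $\alpha[\gamma]$ has length $O(k)$ and frequency at most $4(3q+1)=12q+4$. Put $\mathcal L=\{L(\alpha[\gamma]):\gamma\in\Gamma\}$.

*Counting types.* Every survivor is binary and has length at most $2\ell$. By (1), the type of a word $v$ is determined by
$$W_v=\{w\in W:v\in L(\alpha[w])\}.$$
This set consists of suffixes of $v$. If it is nonempty, it is determined by its longest member and the lengths of the others. Hence, there are at most $1+2^{2\ell+1}2^{2\ell}=2^{O(k)}$ types.

*Counting languages.* Let $Y(\gamma)=L(\gamma)\cap00\{0,1\}^{4k}$. All words in $00\{0,1\}^{4k}$ survive and have length $\ell$. By (2), the language $L(\alpha[\gamma])$ determines $Y(\gamma)$.

Consider a substitution producing a word of $Y(\gamma)$. The values of the $x_i$ have some total length $j\in\{0,\dots,k\}$, and the value of $z$ has length $2k+1-2j$. Therefore,
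$$|Y(\gamma)|\le\sum_{j=0}^k\binom{j+k-1}{k-1}\,2^j\,2^{2k+1-2j}\le(k+1)\,8^k,$$
where we bounded the binomial coefficient by $2^{j+k-1}$.

For each $b\in[h]$, map $z$ to $0$ and $x_i$ to the $b$-th binary digit of $i$. This gives an $h$-tuple of words in $Y(\gamma)$, and the tuple determines $\gamma$ position by position. Hence, at most $((k+1)8^k)^h=(k+1)^hk^{3k}$ patterns share the same set $Y(\gamma)$. Using $k!\ge(k/e)^k$, we obtain
$$|\mathcal L|\ge\frac{(k!)^4}{(k+1)^h\,k^{3k}}\ge\frac{k^k}{e^{4k}(k+1)^h}=2^{\Omega(k\log k)}.$$

Lemma 3(a) now gives $\mathrm{NCTD}(\mathcal L)=\Omega(\log k)$. For large $n$, we can choose a power of two $k=\Theta(n)$ with $\mathcal L\subseteq\mathcal E_{n,m}$, which completes the proof. ∎

### D.3 Quasi-Regular Patterns

**Proof of Theorem 15.** Represent each language in $\mathcal Q_m$ by an $m$-quasi-regular pattern with the fewest variables. Prefer longer skeletons, and among skeletons of equal length, prefer fewer variables. For a representative $\pi$, present its skeleton and the word from Lemma 14 with $n=\max(2,|\pi|)$, both as positive examples.

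Let $\rho$ represent a consistent language that is not less preferred. Then $\rho$ has the same skeleton as $\pi$ and at most as many variables, so $|\rho|\le|\pi|$. Lemma 14 gives $\varphi(\rho)=\pi$, where each $\varphi(x)$ is a word of variables.

All frequencies in both patterns equal $m$. Hence, each variable of $\pi$ appears exactly once in exactly one $\varphi(x)$. The nonempty words $\varphi(x)$ can therefore take arbitrary values independently. Let $\rho'$ be obtained from $\rho$ by deleting the variables with $\varphi(x)=\varepsilon$. Then $\rho'$ is $m$-quasi-regular and $L(\rho')=L(\pi)$. By the minimality of $\pi$, no variable was deleted. Thus, $L(\rho)=L(\pi)$, and $\mathrm{PBTD}(\mathcal Q_m)\le2$.

The matching bound $\mathrm{PBTD}(\mathcal Q_m)\ge2$, valid for all $m\ge1$ and $q\ge2$, is Proposition 12 of Gao (2019).

In the terminal-free subclass, all skeletons are empty, so the first example is unnecessary. No letter borders any variable, so Lemma 14 applies for every $q\ge2$. ∎
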